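# The Price of a Non-Convex Threshold Curve in Smooth Interactive Submodular Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth interactive submodular set cover asks each hypothesis to reach a utility that depends, through a threshold curve, on its disagreement with the observed responses. We ask whether the shape of this curve changes what can be computed efficiently, and we determine by how much. Suppose single queries have small effects, and let $\rho\in[0,1]$ measure how convex the curve is. With $t$ times the optimal budget, a greedy algorithm attains the curve scaled by $1-e^{-(1+\sqrt\rho)t/2}$, and any larger factor is NP-hard. When the responses are known in advance, the tight factor is instead $(1-e^{-t/2})(1+\min\{\sqrt\rho,e^{-t/2}\})$. With interaction, the classical factor $1-e^{-t}$ is attainable precisely for convex curves. Without interaction, it survives substantial non-convexity.

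## 1 Introduction

In smooth interactive submodular set cover (smooth ISSC), introduced by He and Yue [11], a decision maker asks queries until every hypothesis $h$ satisfies $F_h\ge\alpha(G_h)$. Here $F_h$ is a utility, $G_h$ measures disagreement with the responses, and $\alpha$ is a non-increasing threshold curve. A recommender system, for instance, may promise less to a user type that fits the feedback poorly.

The curve is a design choice, so it matters what its shape costs. He and Yue require $\alpha$ to be convex, or to satisfy a discrete form of convexity (their Condition 4.5). This could be an artifact of their meta-objective. They note that the circuit construction of [10] handles every step function with a similar logarithmic guarantee. However, these guarantees all contain a term logarithmic in the number of hypotheses, and none of them separates one curve from another.

In this paper, we show that shape matters and find the exact dependence. We study the regime in which no single query is decisive, where constant factors become possible. Our results are as follows.

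- We give matching algorithms and NP-hardness results at every budget and every degree of convexity. At the optimal budget, the factor rises from $1-1/\sqrt e$ for a single threshold to $1-1/e$ for a convex curve.
- We show that every non-convex curve, taken individually, makes the classical factor unattainable.
- We find the tight factor when responses are known in advance. It is strictly larger at every intermediate degree of convexity.
- For each strictly decreasing polygonal curve, we determine the best approximation ratio at tolerance $\epsilon$ up to an additive constant. It is governed by the sharpest concave corner.

Our algorithms allow real-valued distance functions, a case left open in [11].

## 2 Background

**Submodular Set Cover.** A set function $f$ is monotone and submodular if its marginal gains $f(q\mid A)=f(A\cup\{q\})-f(A)$ are non-negative and non-increasing in $A$. Greedy selection reaches a target value at near-minimal cost [18]. When elements are cheap, spending $t$ times the optimal cost yields about a $1-e^{-t}$ fraction of the target, and this is best possible [7].

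**Smooth ISSC.** We are given finite sets of hypotheses $H$, queries $\mathcal Q$ and responses $\mathcal R$, with query costs $0<c(q)\le c_{\max}$. Each $h$ has monotone submodular functions $F_h,G_h$ on $2^{\mathcal Q\times\mathcal R}$ that vanish on $\emptyset$. Responses that agree with $h$ never increase $G_h$. An unknown oracle $T\in\mathcal R^{\mathcal Q}$ answers the queries, and we write $T(A)=\{(q,T(q)):q\in A\}$.

A set $S$ of query/response pairs is a *cover* if $F_h(S)\ge\alpha(G_h(S))$ for all $h$. This is the form of the goal given by Lemma A.1 of [11]. Noisy ISSC [10] is the case where $\alpha$ has a single step.

Let $OPT<\infty$ be the least worst-case cost of a strategy that always obtains a cover. The general cover cost is
$$GCC=\max_T\min\{c(A):T(A)\text{ is a cover}\},$$
and it satisfies $GCC\le OPT$ [9, 10].

## 3 Problem Statement

We take $\alpha$ to be right-continuous and piecewise linear with rational data, allowing jumps. We assume that it eventually vanishes. After rescaling and truncating, $F_h$ and $G_h$ take values in $[0,1]$, $0<\alpha(0)\le1$, and $\alpha(1)=0$. Define
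$$x_h(S)=(F_h(S),G_h(S)),\qquad U=\{u\in\mathbb R^2_{\ge0}:u_1\ge\alpha(u_2)\}.$$
The region $U$ is closed and upward closed, and $S$ is a cover exactly when every $x_h(S)$ lies in $U$. Inequalities, maxima and positive parts of vectors are coordinatewise, and $\mathbf 1=(1,1)$.

> **Problem 1** Budgeted Smooth ISSC
>
> **Given:** a smooth ISSC instance, a budget multiple $t>0$, and an accuracy $0<\epsilon\le\min\{1,t\}$.
>
> **Goal:** at cost about $t\cdot OPT$, and for $\beta$ as large as possible, obtain a *$(\beta,\epsilon)$-cover*: a set $S$ with $x_h(S)+\epsilon\mathbf 1\in\beta U$ for all $h\in H$.

Up to $\epsilon$, this asks for the scaled curve $g\mapsto\beta\alpha(g/\beta)$. We consider two versions.

**Version 1: Interactive.** Responses are revealed one at a time, as in Section 2.

**Version 2: Offline.** The oracle $T$ is given, and $OPT$ is the cost of its cheapest cover. This is the inner problem in the definition of $GCC$.

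**Measuring Convexity.** The *convexity ratio* of $\alpha$ is the largest $\rho\in[0,1]$ such that
$$\rho\,\frac{\alpha(g_2)-\alpha(g_3)}{g_3-g_2}\le\frac{\alpha(g_1)-\alpha(g_2)}{g_2-g_1}\qquad\text{for all }0\le g_1<g_2<g_3 .$$
Convex curves have ratio 1 and step functions have ratio 0. A curve that falls to zero with slope $-m$ and then a steeper slope $-m'$ has ratio $m/m'$. If the distances are integers before rescaling, a step function with unit-width steps may be replaced by its linear interpolation. Condition 4.5 of [11] then says that $\rho=1$.

**Fine Instances.** Set
$$\lambda=\frac2\epsilon\ln\frac{8|H|}\epsilon,\qquad \eta=\frac{\epsilon}{4\lambda}=\frac{\epsilon^2}{8\ln(8|H|/\epsilon)} .$$
An instance is *fine* if all marginal gains are at most $\eta$ and $c_{\max}\le\eta\,GCC$. On other instances, our guarantees acquire an additive term. Some such term is necessary: with $\{0,1\}$-valued $F_h$ and $G_h\equiv0$, Problem 1 contains set cover for every $\beta>0$ and small enough $\epsilon$ (cf. [13]).

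## 4 Algorithm & Main Results

A non-convex curve lets a hypothesis be satisfied in two ways whose average does not satisfy it. An optimal strategy can commit each hypothesis to one of them. An efficient strategy may be unable to find consistent commitments, and its progress is then split between the two. The following quantities measure the resulting loss.

**Definition 4.1.**
$$\beta_{\rm int}(\rho,t)=1-e^{-(1+\sqrt\rho)t/2},\qquad \beta_{\rm off}(\rho,t)=(1-e^{-t/2})\big(1+\min\{\sqrt\rho,\,e^{-t/2}\}\big).$$

### 4.1 Approach Outline

Algorithm 1 uses the worst-case greedy rule of [9], but it rebuilds the meta-objective in every round. Each hypothesis has a *guide* $z_h$ that moves toward $U$. Exponential weights keep the true position $x_h(S)$ close behind the guide. The analysis then reduces to a question in the plane: how long can a guide avoid $\beta U$?

> **Algorithm 1** Guided Worst-Case Greedy
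>
> 1. Set $S\leftarrow\emptyset$, $\tau\leftarrow0$, and $z_h\leftarrow(0,0)$ for all $h$.
> 2. **While** $\tau<t$ and some $z_h\notin U$, repeat lines 3–7.
> 3. Set $w_{h,i}\leftarrow e^{\lambda(z_{h,i}-x_{h,i}(S))}$ for $i=1,2$, and $\bar F(\cdot)\leftarrow\sum_h w_h\cdot x_h(\cdot)$.
> 4. Let $v_h$ minimize $w_h\cdot v$ over $v\in\{(u-z_h)_+:u\in U\cap[0,1]^2\}$. Set $V\leftarrow\sum_hw_h\cdot v_h$.
> 5. Play $\hat q\in\arg\max_q\min_r\bar F((q,r)\mid S)/c(q)$ and observe $\hat r$. Set $\Delta\leftarrow\bar F((\hat q,\hat r)\mid S)$.
> 6. If $(\hat q,\hat r)$ raises some $x_{h,i}$ by more than $\eta$, set $\delta\leftarrow0$. Otherwise set $\delta\leftarrow\min\{\eta,\frac{4-\epsilon}{4+\epsilon}\cdot\frac\Delta V\}$.
> 7. Add $(\hat q,\hat r)$ to $S$. Set $\tau\leftarrow\tau+\delta$, and $z_h\leftarrow\max\{z_h+\delta v_h,\,x_h(S)\}$ for all $h$.

Line 4 is a two-variable piecewise linear problem. The algorithm needs neither $\rho$ nor $OPT$.

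Our lower bounds go in the opposite direction, turning a slow path in the plane into a hard instance. We call a task *NP-hard* if a deterministic polynomial-time strategy for it implies P = NP. The same reductions show that a randomized strategy succeeding with probability $1/2$ against an adaptive responder implies RP = NP.

All our hardness results hold for fine, unit-cost instances with truncated weighted coverage functions and a constant number of responses. They also hold when $OPT$ exceeds any fixed power of $|H|$. Proofs appear in the supplementary material.

### 4.2 Interactive Version

**Theorem 4.2.** *If $\alpha$ has convexity ratio at least $\rho$, then Algorithm 1 returns a $(\beta_{\rm int}(\rho,t),\epsilon)$-cover of cost at most*
$$(1+\epsilon)\,t\cdot GCC+2(|H|+t)\,c_{\max}/\eta .$$
*On fine instances, the second term can be dropped.*

**Theorem 4.3.** *Let $\rho\in[0,1]$, $t>0$ and $\beta>\beta_{\rm int}(\rho,t)$. There are $\epsilon>0$ and a curve of convexity ratio at least $\rho$ for which obtaining a $(\beta,\epsilon)$-cover at cost $t\cdot OPT$ is NP-hard. For $\rho=0$, the curve can be a single threshold.*

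In particular, the tight factor for noisy ISSC at the optimal budget is $1-1/\sqrt e$. The loss is not confined to extremal curves.

**Theorem 4.4.** *For every non-convex $\alpha$ and every $t>0$, there are $\beta<1-e^{-t}$ and $\epsilon>0$ for which obtaining a $(\beta,\epsilon)$-cover at cost $t\cdot OPT$ is NP-hard.*

### 4.3 Offline Version

With known responses, we use a linear program that assigns each hypothesis a distribution over points of $U$. Random rounding then achieves the expected coordinatewise *maximum* of a Poisson sample from that distribution. Taking a maximum compensates for moderate non-convexity.

**Theorem 4.5.** *Consider the offline version with rational function values and curves of convexity ratio at least $\rho$.*

*(a) Given $B\ge OPT$, one can find a $(\beta_{\rm off}(\rho,t),\epsilon)$-cover of cost at most $(1+\epsilon)tB+2|H|c_{\max}/\eta$ in expected polynomial time. On fine instances, the second term can be dropped.*

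*(b) For every $\beta>\beta_{\rm off}(\rho,t)$, there are $\epsilon>0$ and such a curve for which finding a $(\beta,\epsilon)$-cover at cost $t\cdot OPT$ is NP-hard.*

A geometric search removes the need for $B$, at a further factor $1+\epsilon$ in cost. Note that $\beta_{\rm off}=1-e^{-t}$ whenever $\rho\ge e^{-t}$. Offline, the curve may therefore steepen by a factor of $e^t$ at no loss.

### 4.4 Approximate Thresholds for a Fixed Curve

We now return to the tolerance criterion of [11], which asks for $F_h(S)\ge\alpha(G_h(S))-\epsilon$ for all $h$.

**Theorem 4.6.** *Let $\alpha$ be continuous, with successive slopes $-m_1,\dots,-m_N<0$ on $[0,1]$. Put $\rho_0=\min\{1,m_1/m_2,\dots,m_{N-1}/m_N\}$. There is a constant $C=C(\alpha)$ such that, for all small $\epsilon$, tolerance $\epsilon$ can be achieved interactively in polynomial time at cost*
$$\Big(\frac{2}{1+\sqrt{\rho_0}}\,\ln\frac1\epsilon+C\Big)OPT,$$
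*plus the additive term of Theorem 4.2 at accuracy $\Theta(\epsilon)$. With $-C$ in place of $C$, the task is NP-hard. For the offline version, both statements hold with leading coefficient 1.*

## 5 Summary of Results & Discussion

Table 1 compares the two versions. The factors agree at $\rho=0$ and $\rho=1$. In between, Bernoulli's inequality gives $\beta_{\rm int}<\beta_{\rm off}$, so a slight violation of convexity is costly only with interaction.

| Convexity ratio | Interactive | Offline |
|---|---|---|
| $0$ (arbitrary curves) | 0.393 | 0.393 |
| $1/4$ | 0.528 | 0.590 |
| $1/e$ | 0.552 | 0.632 |
| $1$ (convex curves) | 0.632 | 0.632 |

Table 1: Tight factors at $t=1$.

Our bounds replace those of [10, 11] only when a tolerance is acceptable and the additive term is absent or small. Two questions remain open. We do not know the exact factor for every individual curve at a fixed $t$. Our interactive hard instances also use a large constant number of responses, and yes/no responses with Hamming distances may be easier.

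## 6 Other Related Work

The closest line of work is offline multi-objective submodular optimization. There the factor $1-1/e$ is attainable when the objectives are few or the marginal gains are small [5, 16, 15]. Bajpai, Chekuri and Kulkarni [1] obtain $1-e^{-t}$, for integer $t$, with a fixed number of covering constraints. In these works every objective has a prescribed target. Combining their methods with the product construction of [10] suggests the positive result for an offline single threshold. They do not address intermediate curves, adversarial responses, or hardness below $1-e^{-t}$. Our offline preprocessing of large gains follows [16, 1].

Budgeted worst-case interactive maximization has been studied for a single utility function [6, 19]. He and Yue [11] raise the budgeted problem as a challenge, and Problem 1 is one formulation of it for their model.

Several of our tools are borrowed. Tracking a guide comes from differential games [12] and is related to Blackwell's approachability strategy [2]. Our reduction extends Feige's partition systems [7] by letting each response select a subset of a cell. The offline algorithm uses Wolsey's inequalities [18], the Poisson clock analysis of [3], and the round-or-cut method of [4].

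## 7 Conclusions

We determined the approximability of budgeted smooth ISSC in terms of the convexity of its threshold curve, both with and without interaction. Convexity entered this model as a sufficient condition for one analysis. It is also the exact condition under which an efficient interactive strategy retains the classical greedy guarantee.

# Supplementary Material

Throughout, $s=\sqrt\rho$ and $\gamma=(1+s)/2$.

## A Analysis of the Interactive Version

The first lemma adapts the greedy lemma of [9].

**Lemma A.1.** *In every round, $\min_r\bar F((\hat q,r)\mid S)\ge c(\hat q)V/GCC>0$.*

*Proof.* Let $T$ answer each query with a response that minimizes the gain in $\bar F$. Choose $A$ with $c(A)\le GCC$ such that $u_h=x_h(T(A))\in U$ for all $h$. Submodularity, monotonicity and $x_h(S)\le z_h$ give
$$\sum_{q\in A}\min_r\bar F((q,r)\mid S)\ \ge\ \bar F(S\cup T(A))-\bar F(S)\ \ge\ \sum_hw_h\cdot(u_h-x_h(S))_+\ \ge\ V .$$
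Hence some query has worst-case gain at least $V/GCC$ per unit cost. Finally, $V>0$ because some $z_h\notin U$. □

A query that was already asked has worst-case gain zero, so there are at most $|\mathcal Q|$ rounds.

**Lemma A.2.** *At all times, $z_h\le x_h(S)+\epsilon\mathbf 1$ for every $h$.*

*Proof.* The sum of all weights starts at $2|H|$, and it does not increase in a round with $\delta=0$. Consider any other round and a coordinate $(h,i)$ of weight $w\ge1$. Let $a=\lambda\delta v_{h,i}$, and let $b$ be $\lambda$ times the increase of $x_{h,i}$. Then $a,b\in[0,\epsilon/4]$. The new weight is
$$\max\{we^{a-b},1\}\le we^{a-b}+b\le w+w\big[(1+\tfrac\epsilon4)a-(1-\tfrac\epsilon4)b\big]+b,$$
where we used $e^y\le1+y+y^2$ for $|y|\le1$. Summed over all coordinates, the middle terms equal $\lambda[(1+\frac\epsilon4)\delta V-(1-\frac\epsilon4)\Delta]$, which is non-positive by line 6.

Over the whole run, the terms $b$ sum to at most $2|H|\lambda$. Every weight is therefore at most $2|H|(1+\lambda)\le(8|H|/\epsilon)^2=e^{\lambda\epsilon}$. □

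**Lemma A.3.** *Let $\alpha$ have convexity ratio at least $\rho$, and let $p\notin U$ have positive coordinates. After the second axis is rescaled by a suitable positive factor, every $u\in U$ satisfies*
$$u_1\ge p_1+s(p_2-u_2)_+\qquad\text{or}\qquad u_2\ge p_2+s(p_1-u_1)_+ .\tag{1}$$

*Proof.* We have $0<p_1<\alpha(p_2)$. For $s=0$, the claim follows from monotonicity of $\alpha$. For $s>0$, let
$$L=\inf_{0\le g<p_2}\frac{\alpha(g)-\alpha(p_2)}{p_2-g}\ \ge\ \frac{s^2\alpha(p_2)}{1-p_2}>0 .$$
If $u_2\le p_2$, then $u_1-p_1\ge\alpha(u_2)-\alpha(p_2)\ge L(p_2-u_2)$. If $u_2>p_2$, then $s^2(p_1-u_1)\le s^2(\alpha(p_2)-\alpha(u_2))\le L(u_2-p_2)$. Multiplying second coordinates by $L/s$ gives (1). □

A *guide path of duration $t$* is a finite sequence with $z^0\ge0$ and
$$z^{k+1}\ge z^k+\delta_k(u^k-z^k)_+,\qquad u^k\in U,\quad \delta_k\in[0,1],\quad \textstyle\sum_k\delta_k\ge t.$$

**Lemma A.4.** *If $\alpha$ has convexity ratio at least $\rho$, then every guide path of duration $t$ ends in $(1-e^{-\gamma t})U$.*

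*Proof.* Suppose the endpoint $z$ is not in this set. Since $U$ is closed, there is $p\notin U$ with $z<(1-e^{-\gamma t})p$ in both coordinates. Rescale as in Lemma A.3. All the deficits $p-z^k$ have positive coordinates.

Let $\theta=2s/(1+s)$. Define $\Phi(a,b)=(a^\theta+b^\theta)^{1/\theta}$ for $s>0$, and $\Phi(a,b)=\sqrt{ab}$ for $s=0$. On the open quadrant, $\Phi$ is concave, strictly increasing and homogeneous of degree one. Since $(b/a)^\theta\le1-\theta+\theta b/a$,
$$\frac{\partial_a\Phi}{\Phi}=\frac1{a(1+(b/a)^\theta)}\ge\frac\gamma{a+sb},\qquad\text{and likewise}\qquad\frac{\partial_b\Phi}\Phi\ge\frac\gamma{sa+b}.$$

Fix $k$, and write $(a,b)=p-z^k$ and $v=(u^k-z^k)_+$. If $u^k$ satisfies the first alternative in (1), then $v_1+sv_2\ge a+sb$. Because $1/(sa+b)\ge s/(a+sb)$, we obtain $\nabla\Phi\cdot v\ge\gamma\Phi$. The second alternative is symmetric. Concavity now gives
$$\Phi(p-z^{k+1})\le(1-\gamma\delta_k)\,\Phi(p-z^k).$$
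Hence $\Phi(p-z)\le\Phi(e^{-\gamma t}p)$, which contradicts $p-z>e^{-\gamma t}p$. □

*Proof of Theorem 4.2.* At termination, either every guide lies in $U\subseteq\beta_{\rm int}U$, or every guide has followed a path of duration $t$. Lemmas A.2 and A.4 show that $S$ is a $(\beta_{\rm int},\epsilon)$-cover.

Call a round *ordinary* if $c(\hat q)\le\frac{4+\epsilon}{4-\epsilon}\,\delta\cdot GCC$. Since $\eta\le\epsilon t/16$, the ordinary rounds cost at most
$$\tfrac{4+\epsilon}{4-\epsilon}(t+\eta)\,GCC\le(1+\epsilon)\,t\cdot GCC .$$
By Lemma A.1, any other round either raises some $x_{h,i}$ by more than $\eta$, or has $\delta=\eta$ and $c(\hat q)>\eta\,GCC$. There are at most $2|H|/\eta$ rounds of the first kind and at most $2t/\eta$ of the second. Neither kind occurs on a fine instance. □

## B Analysis of the Lower Bounds

**Definition B.1.** *A* trap *for $\alpha$ consists of two segments $C_1,C_2\subseteq U\cap[0,1]^2$ with rational endpoints (possibly single points), Lipschitz maps $u^1:[0,\infty)\to C_1$ and $u^2:[0,\infty)\to C_2$, and a path $z:[0,\infty)\to[0,1]^2$ with concave coordinates such that*
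$$z'=\tfrac12(u^1-z)_++\tfrac12(u^2-z)_+ .\tag{2}$$
*The trap is* static *if $u^1,u^2$ are constant rational points and, in each coordinate, they are equal or one of them is zero.*

**Proposition B.2.** *Fix a trap and $t,\zeta>0$. It is NP-hard to obtain, at cost $t\cdot OPT$, a set $S$ for which no $h$ has $x_h(S)\le z(t)+\zeta\mathbf 1$. If the trap is static, this also holds offline.*

### B.1 The Reduction

We use the following form of label cover [14, 7]. An instance is a biregular bipartite graph on $\mathcal V\cup\mathcal W$, with a map $\pi_{vw}:\Sigma\to\Gamma$ on each edge. An assignment gives each $v\in\mathcal V$ a label in $\Sigma$ and each $w\in\mathcal W$ a color in $\Gamma$. It satisfies the edge $vw$ if $\pi_{vw}$ sends the label to the color.

For every $\nu>0$, with degrees and alphabet sizes depending only on $\nu$, it is NP-hard to distinguish the following cases.

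- YES: some assignment satisfies every edge.
- NO: every assignment satisfies at most a $\nu$ fraction of the edges.

Let $K,\Lambda\ge2$ be integer constants, chosen later, and let $M$ be polynomially large.

**Queries and hypotheses.** A *test* is a tuple $e=(w,v_1,\dots,v_K)$ in which the $v_j$ are neighbors of $w$, with repetition allowed. The hypotheses are the pairs $h=(e,\sigma)$ with $\sigma:\Gamma\to\{1,2\}$. The queries are the triples $(b,v,\ell)\in[M]\times\mathcal V\times\Sigma$, each of unit cost. Put $B=M|\mathcal V|$.

**Cells.** Give $\Omega=[K]^\Gamma\times[0,\Lambda]$ the product of uniform probability and Lebesgue measure, written $|\cdot|$. For $j\in[K]$ and $k\in\Gamma$, the *cell* $(j,k)$ is
$$\Omega_{j,k}=\{\omega:\omega_k=j\}\times[0,\Lambda].$$
The query $(b,v,\ell)$ *occupies* cell $(j,k)$ of the pair $(b,e)$ if $v_j=v$ and $\pi_{vw}(\ell)=k$.

**Responses.** Consider a query $(b,v,\ell)$. For each $h=(e,\sigma)$ and each cell $(j,k)$ of $(b,e)$ that the query occupies, a response specifies sets $Z_1,Z_2\subseteq\Omega_{j,k}$. These sets must be *legal*, meaning that
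$$K\,(|Z_1|,|Z_2|)\in C_{\sigma(k)} .$$
We keep only the legal pairs that the responder defined below can use. There is also a response $\bot$, which specifies $(\Omega_{j,k},\emptyset)$ everywhere.

**Functions.** Let $X_{b,h,i}(S)$ be the measure of the union of the sets $Z_i$ that $S$ specifies for $h$ in copy $b$. Define
$$x_{h,i}(S)=\min\Big\{1,\ \frac\Lambda{\Lambda-1}\cdot\frac1M\sum_bX_{b,h,i}(S)\Big\}.$$
These are truncated coverage functions. The response $\bot$ never raises any $G_h$, and we take it to be the response that agrees with every hypothesis. Answering all unasked queries by $\bot$ shows that our interactive bounds also hold when $G_h$ is evaluated on the whole oracle, as in the original statement of [11].

**The responder.** Say that $(b,e)$ has a *collision* if two distinct occupied cells share a color. Fix $b$ and $h=(e,\sigma)$. On a previously occupied cell, the responder repeats its earlier pair. On a new cell that creates or follows a collision, it uses a fixed legal pair of rational boxes.

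Otherwise, $n$ cells are already occupied and the new cell $(j,k)$ has a new color. Let $u\in C_{\sigma(k)}$ be a fixed rational point within $1/K$ of $u^{\sigma(k)}(n/K)$. Let $Y_i$ be the set covered so far, of measure $X_i$. Choose a set $Z_i'$ of measure $u_i$ that is nested with $Y_i$, namely
$$Y_i\cap([K]^\Gamma\times[0,y])\ \text{ if }u_i\le X_i,\qquad Y_i\cup([K]^\Gamma\times[0,y])\ \text{ otherwise},$$
with the least suitable $y$. The responder specifies $Z_i=Z_i'\cap\Omega_{j,k}$.

Neither $Y_i$ nor $Z_i'$ depends on $\omega_k$. Hence $|Z_i|=u_i/K$, the pair is legal, and the covered measure changes by
$$X_i\leftarrow X_i+(u_i-X_i)_+/K.\tag{3}$$

The responder's choice depends only on $\sigma$ and the ordered list of occupied cells, so it uses constantly many sets. Each query occupies constantly many cells. Thus each query has constantly many responses, which we index by a common set $\mathcal R$, padding with $\bot$. The instance and the responder are computable in polynomial time.

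For a static trap, the sets $Z_i'=[K]^\Gamma\times[0,u_i^{\sigma(k)})$ are always nested with $Y_i$. They do not depend on the history, so using them on every cell defines an offline instance. In that instance, (3) still holds in the absence of collisions.

**Lemma B.3.** *In the YES case, $OPT\le B$.*

*Proof.* Take a satisfying assignment, and ask $(b,v,\ell(v))$ for all $b$ and $v$. Fix $h=(e,\sigma)$, and let $k$ be the color of its vertex $w$. In each copy, the occupied cells are the disjoint cells $(1,k),\dots,(K,k)$, each occupied once.

Whatever the responses are, $\frac1M\sum_bX_{b,h}$ is therefore an average of $MK$ vectors, each lying in $C_{\sigma(k)}$ or equal to $(\Lambda,0)$. If at least a $1/\Lambda$ fraction equal $(\Lambda,0)$, then $F_h=1\ge\alpha(0)$. Otherwise, by convexity, the average dominates $1-1/\Lambda$ times a point of $C_{\sigma(k)}$. In both cases $x_h\in U$. □

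**Lemma B.4.** *Apply (3) $n$ times from $X=0$, with independent uniform values $\sigma(k)$. Then $\mathbb E(X_i-z_i(n/K))_+\le\sqrt{An}/K$, where $A$ depends only on the trap.*

*Proof.* Let $E_n=X_i-z_i(n/K)$ after $n$ steps, and let $D_n=E_{n+1}-E_n$. Then $E_0\le0$, $E_n\le1$ and $|D_n|\le1/K$.

Suppose $E_n>0$. By (2), the expected increase in (3) is at most $z_i'(n/K)/K+O(K^{-2})$. Since $z'$ is Lipschitz, the conditional expectation of $D_n$ is then at most $O(K^{-2})$. In all cases,
$$(E_{n+1})_+^2\le(E_n)_+^2+2(E_n)_+D_n+D_n^2 .$$
Taking expectations and summing gives $\mathbb E(E_n)_+^2\le An/K^2$. The claim follows by Cauchy–Schwarz. □

**Lemma B.5.** *For suitable constants $\Lambda,K,\nu$, the following holds in the NO case. After any sequence of at most $tB$ queries to the responder, some $h$ has $x_h\le z(t)+\zeta\mathbf 1$.*

*Proof.* Let $\mathcal L_{b,v}$ be the set of labels asked for $(b,v)$. These lists have average size at most $t$. In a uniformly random test, each $v_j$ is uniform on $\mathcal V$. So the number $n_{b,e}$ of occupied cells has mean at most $tK$.

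Fix $b$ and an integer $L$. Choose a random $w$ and two independent neighbors. Let $P$ be the probability that both lists have size at most $L$ and contain labels of a common color at $w$. Now give each $v$ a random label from its list. Independently, color each $w$ using a random label of a random neighbor, treating empty lists arbitrarily. This assignment satisfies an expected fraction at least $P/L^2$ of the edges, so $P\le L^2\nu$.

By Markov's inequality and a union bound, a random pair $(b,e)$ has a collision with probability at most $Kt/L+K^2L^2\nu$. Given $K$ and $\delta>0$, choose $L$ and then $\nu$ so that this is at most $\delta^2$.

Let $\bar n_e=\frac1{MK}\sum_bn_{b,e}$, and let $\chi_e$ be the fraction of copies in which $e$ has a collision. The mean of $\bar n_e+\chi_e/\delta$ is at most $t+\delta$. Hence some test $e$ has
$$\bar n_e\le t+\delta\qquad\text{and}\qquad\chi_e\le\delta(t+\delta).$$

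Keep the transcript and this test fixed, and choose $\sigma$ uniformly. The sequence of occupied cells is the same for all $\sigma$. In a copy without a collision, its colors are distinct, so Lemma B.4 applies. In the remaining copies, $X_{b,h,i}\le\Lambda$.

Since $z_i$ is concave, non-decreasing and 1-Lipschitz, we have $\frac1M\sum_bz_i(n_{b,e}/K)\le z_i(t)+\delta$. Using also the concavity of the square root,
$$\mathbb E_\sigma\sum_{i=1,2}\Big(\frac1M\sum_bX_{b,h,i}-z_i(t)-\delta\Big)_+\le2\Lambda\delta(t+\delta)+2\sqrt{A(t+\delta)/K}.$$
Some $\sigma$ meets this bound. Choosing $\Lambda$ large, then $\delta$ small, and then $K$ large proves the lemma. □

*Proof of Proposition B.2.* Run the supposed strategy against the responder, stopping it if it exceeds its time bound or $tB$ queries. Accept if no $h$ has $x_h\le z(t)+\zeta\mathbf 1$. By Lemmas B.3 and B.5, this decides label cover.

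Marginal gains are $O(1/M)$. Since $U$ is closed and $0\notin U$, it follows that $GCC=\Omega(M)$. The set $H$ does not depend on $M$. A polynomially large $M$ therefore makes the YES instances fine, with $OPT$ above any fixed power of $|H|$. □

### B.2 Traps for Specific Curves

If a trap has $z(t)\notin\beta U$, then $z(t)+(\zeta+\epsilon)\mathbf 1\notin\beta U$ for small $\zeta,\epsilon>0$. Proposition B.2 then shows that obtaining a $(\beta,\epsilon)$-cover is NP-hard. It remains to exhibit such traps.

*Proof of Theorems 4.3 and 4.5(b).* By continuity we may increase $\rho$ slightly if necessary, so assume that $s$ is rational. Put $p=\mathbf 1/(1+s)$. Let $C_1$ join $(1,0)$ to $p$, and let $C_2$ join $p$ to $(0,1)$. For $s>0$, these segments form a curve with slopes $-s$ and $-1/s$, whose convexity ratio is $\rho$. For $s=0$, they bound the region of a single threshold. In both cases $\beta'p\notin\beta U$ whenever $\beta'<\beta$.

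For the interactive version, take
$$z(\tau)=(1-e^{-\gamma\tau})p,\qquad u^1=z+(e^{-\gamma\tau},0),\qquad u^2=z+(0,e^{-\gamma\tau}).$$
Then $u^1\in C_1$ and $u^2\in C_2$, and both sides of (2) equal $\frac12e^{-\gamma\tau}\mathbf 1$. This trap has $z(t)=\beta_{\rm int}\,p$.

For the offline version, consider two static traps starting at the origin. The choice $u^1=u^2=p$ gives $z(t)=(1-e^{-t})p$. The choice $u^1=(1,0)$, $u^2=(0,1)$ gives $z(t)=(1+s)(1-e^{-t/2})p$. The smaller of these is $\beta_{\rm off}\,p$. □

*Proof of Theorem 4.4.* A non-convex curve has a jump or a steepening corner at some $g>0$. Arbitrarily near the positive point $(\alpha(g^-),g)$, there are rational points $u^1,u^2\in U\cap[0,1]^2$ whose midpoint $p$ lies outside $U$. At a corner, take one point on each adjacent piece. At a jump, take $(\alpha(g^-)-\delta,g)$ and $(\alpha(g-\delta'),g-\delta')$ with $\delta'\ll\delta$.

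Choose the points close enough that $(1-e^{-t})p\le\min\{u^1,u^2\}$. Let $z$ solve (2) from the origin with these constant controls. Since $z$ is non-decreasing, $z'$ is non-increasing, so this is a trap. For $\tau\le t$, it is given by $z(\tau)=(1-e^{-\tau})p$. As $U$ is closed, $z(t)\notin\beta U$ for some $\beta<1-e^{-t}$. □

## C Analysis of the Offline Version

For a finitely supported distribution $\mu$ on $\mathbb R^2_{\ge0}$, let $\mathcal M(\mu)$ be the expected coordinatewise maximum of a Poisson$(t)$ number of independent samples from $\mu$. The empty maximum is zero.

**Lemma C.1.** *If $\alpha$ has convexity ratio at least $\rho$ and $\mu$ is supported on $U$, then $\mathcal M(\mu)\in\beta_{\rm off}(\rho,t)\,U$.*

*Proof.* Otherwise there is $p\notin U$ with $\mathcal M(\mu)<\beta_{\rm off}\,p$ in both coordinates. Rescale as in Lemma A.3, and partition the support into classes 1 and 2 satisfying the respective alternatives of (1). Let $t_i=t\,\mu(\text{class }i)$, and put
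$$a=(1-e^{-t_1})\,\mathbb E[(p_2-u_2)_+\mid\text{class }1],\qquad b=(1-e^{-t_2})\,\mathbb E[(p_1-u_1)_+\mid\text{class }2].$$
An empty class contributes zero. Since $t_1+t_2=t$, we have $ab\le(1-e^{-t/2})^2p_1p_2$.

Bound the first coordinate of the maximum from below by the first class 1 sample, or by the first class 2 sample if there is no class 1 sample. Treat the second coordinate symmetrically. This gives
$$\mathcal M_1\ge(1-e^{-t})p_1+sa-e^{-t_1}b,\qquad \mathcal M_2\ge(1-e^{-t})p_2+sb-e^{-t_2}a .$$
Let $\kappa=1-e^{-t}-\beta_{\rm off}=(1-e^{-t/2})(e^{-t/2}-s)_+$. Then
$$e^{-t_1}b-sa>\kappa p_1\ge0,\qquad e^{-t_2}a-sb>\kappa p_2\ge0 .$$
These inequalities force $a,b>0$ and $s<e^{-t/2}$. Multiplying them and applying AM–GM,
$$\kappa^2p_1p_2<(e^{-t}+s^2)ab-s(e^{-t_1}b^2+e^{-t_2}a^2)\le(e^{-t/2}-s)^2ab\le\kappa^2p_1p_2,$$
which is a contradiction. □

**The relaxation.** First, repeatedly select any query that raises some $x_{h,i}$ by more than $\eta$. The resulting set $A_0$ has at most $2|H|/\eta$ elements, and it is empty on fine instances. The functions $f_{h,i}(A)=x_{h,i}(T(A_0\cup A))$ have marginal gains at most $\eta$.

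Let $\mathcal P$ consist of the points $u$ of the $\epsilon/4$-grid in $[0,1]^2$ with $u+\frac\epsilon4\mathbf 1\in U$. Every point of $U\cap[0,1]^2$ dominates a point of $\mathcal P$. Consider non-negative variables $y(q)$, $\mu_h(u)$ and $y_{h,u}(q)$, for $u\in\mathcal P$, subject to
$$\sum_qc(q)y(q)\le B,\quad\sum_u\mu_h(u)=1,\quad\sum_uy_{h,u}(q)=y(q),\quad y_{h,u}(q)\le\mu_h(u),\tag{4}$$
$$\sum_qy_{h,u}(q)\,f_{h,i}(q\mid A)\ge\mu_h(u)\,(u_i-f_{h,i}(A))\qquad\text{for all }h,i,u\text{ and }A\subseteq\mathcal Q.\tag{5}$$

This system is feasible. Let $y$ indicate an optimal cover $A^*$. For each $h$, put all the mass of $\mu_h$ on a point $u\le x_h(T(A^*))$, and set $y_{h,u}=y$. Submodularity then gives (5).

**Lemma C.2.** *Given a point satisfying (4), one can find in expected polynomial time either a violated constraint (5), or a set $A$ with $c(A)\le(1+\epsilon)tB$ such that $T(A_0\cup A)$ is a $(\beta_{\rm off},\epsilon)$-cover.*

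*Proof.* Let $A$ contain each $q$ independently with probability $1-e^{-ty(q)}$. For each $(h,i)$, we generate this distribution by a different process.

Divide $[0,t]$ into intervals of lengths $t\mu_h(u)$, in increasing order of $u_i$. Let $u(\tau)$ be the point assigned to time $\tau$. During the interval of $u$, each query $q$ arrives at Poisson rate $y_{h,u}(q)/\mu_h(u)$. If $A_\tau$ is the set of arrivals up to time $\tau$, then $A_t$ has the same distribution as $A$.

Let $\phi(\tau)$ be the probability that (5) fails for $(h,i,u(\tau),A_\tau)$. Marginal gains are non-negative and $u_i\le1$, so
$$\frac d{d\tau}\mathbb Ef_{h,i}(A_\tau)\ge u_i(\tau)-\mathbb Ef_{h,i}(A_\tau)-\phi(\tau).$$
Integrating gives
$$\mathbb Ef_{h,i}(A)\ge\int_0^te^{-(t-\tau)}u_i(\tau)\,d\tau-\int_0^t\phi=\mathcal M_i(\mu_h)-\int_0^t\phi .$$
For the equality, note that $e^{-(t-\tau)}$ is the density of the last point of a unit-rate Poisson process on $[0,t]$, and that $u_i(\tau)$ is non-decreasing.

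If $\int\phi>\epsilon/4$ for some $(h,i)$, then sampling that process at a uniform time exposes a violated constraint with probability at least $\epsilon/(4t)$.

Otherwise, we use the following lower tail bound [17]. If $f$ is non-negative, monotone and submodular with marginal gains at most $\eta$, then under independent sampling
$$\Pr[f\le(1-\delta)\mathbb Ef]\le e^{-\delta^2\mathbb Ef/(2\eta)}.$$
Thus each $f_{h,i}(A)$ falls $\epsilon/2$ below its mean with probability at most $e^{-\epsilon^2/(8\eta)}=\epsilon/(8|H|)$. By Markov's inequality, $c(A)\le(1+\epsilon)tB$ with probability at least $\epsilon/2$. So with probability at least $\epsilon/4$, the cost bound holds and
$$x_h(T(A_0\cup A))+\epsilon\mathbf 1\ge\mathcal M(\mu_h)+\tfrac\epsilon4\mathbf 1\qquad\text{for all }h.$$
The right side lies in $\beta_{\rm off}U$, by Lemma C.1 applied to $\mu_h$ shifted by $\frac\epsilon4\mathbf 1$.

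Both outcomes can be checked, so we repeat all the sampling until one occurs. □

*Proof of Theorem 4.5(a).* Run the ellipsoid method [8] on (4) and (5), checking (4) directly and using Lemma C.2 for (5). The system is feasible and its inequalities have polynomial encoding length. The method therefore cannot receive violated inequalities for more than polynomially many steps, so Lemma C.2 must return a set $A$. Output $A_0\cup A$. □

## D Analysis of Approximate Thresholds for a Fixed Curve

Let $\alpha$ be as in Theorem 4.6. Put $\gamma_0=(1+\sqrt{\rho_0})/2$, $L=1+\max_jm_j$ and $D(z)=\alpha(z_2)-z_1$. The function $D$ is non-increasing in each coordinate and $L$-Lipschitz in the sup norm. Every $z\in\beta U$ dominates $\beta u$ for some $u\in U\cap[0,1]^2$. Hence, for $\beta\le1$,
$$z\in\beta U\ \Longrightarrow\ D(z)\le L(1-\beta).\tag{6}$$

**Lemma D.1.** *There is $C'=C'(\alpha)$ such that every guide path of duration $t$ ends at a point $z$ with $D(z)\le C'e^{-\gamma_0t}$.*

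*Proof.* We may assume that $z\notin U$, and that $t>t_0+1$ for a constant $t_0$ chosen below. Let $\hat z$ be the first iterate reached after duration $t_0$. Lemma A.4 with $\rho=0$ and (6) give $D(\hat z)\le Le^{-t_0/2}$.

Every $y\ge\hat z$ with $y_2\le1$ and $D(y)\ge0$ has its second coordinate in
$$I=[\hat z_2,\ \hat z_2+D(\hat z)/\min\nolimits_jm_j]\cap[0,1].$$
Choose $t_0$ so that $I$ is shorter than every piece of $\alpha$. Then $\alpha$ agrees on $I$ with a curve $\tilde\alpha$ obtained by extending at most two adjacent pieces to the axes. There are finitely many such curves, and each has convexity ratio at least $\rho_0$.

In each later step, replace $u^k$ by the first point of $U$ on the segment from $z^k$ to $\max\{u^k,z^k\}$. This can only decrease $(u^k-z^k)_+$. The new point lies on $\alpha$ and has its second coordinate in $I$.

The rest of the path is therefore a guide path for $\tilde\alpha$, of duration $t-t_0-1$. Apply Lemma A.4 and (6) to $\tilde\alpha$, after normalizing its axes. Since $z_2\in I$, this gives $D(z)=\tilde\alpha(z_2)-z_1=O(e^{-\gamma_0t})$. □

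*Proof of Theorem 4.6.* Run Algorithm 1 with $t=\gamma_0^{-1}\ln(2C'/\epsilon)$ and accuracy $\epsilon/(2L)$. Lemmas A.2 and D.1 give $D(x_h)\le\epsilon$ for all $h$. Since $\epsilon t$ is bounded, Theorem 4.2 gives the stated cost.

Offline, the convexity ratio is at least $\min_jm_j/\max_jm_j>0$. Thus $\beta_{\rm off}=1-e^{-t}$ for large $t$, and Theorem 4.5(a) with (6) gives leading coefficient 1.

For the interactive lower bound, suppose first that $\rho_0<1$. Let $p$ be a corner whose adjacent slopes $-m,-m'$ satisfy $m/m'=\rho_0$. For a small constant $\kappa>0$, put $d=\kappa(\sqrt{mm'},1)$ and
$$z(\tau)=p-e^{-\gamma_0\tau}d,\qquad u^1=p+\kappa e^{-\gamma_0\tau}(m,-1),\qquad u^2=p+\kappa e^{-\gamma_0\tau}\big(-\sqrt{mm'},\sqrt{\rho_0}\big).$$
The points $u^1$ and $u^2$ lie on the two pieces adjacent to $p$. Moreover,
$$u^1-z=2\gamma_0e^{-\gamma_0\tau}(d_1,0),\qquad u^2-z=2\gamma_0e^{-\gamma_0\tau}(0,d_2),$$
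so (2) holds.

This trap has $D(z(t))\ge d_1e^{-\gamma_0t}$, which equals $3\epsilon$ at $t=\gamma_0^{-1}\ln(d_1/(3\epsilon))$. Every $x\le z(t)+(\epsilon/L)\mathbf 1$ then has $D(x)\ge2\epsilon$. Proposition B.2 gives the lower bound.

For $\rho_0=1$, and for the offline version, apply the same argument to the static trap $u^1=u^2=(\alpha(0),0)$ starting at the origin. It has $D(z(t))=\alpha(0)e^{-t}$. □
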